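\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks[4]
\begin{document}

\title[Independence of Order Statistics in Time Series]{Asymptotic Independence of Order Statistics in $\beta$-Mixing Time Series: The Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
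We study componentwise order statistics (os) of a stationary multivariate series with continuous margins, assuming only a bound on its $\beta$-mixing coefficients. For bounds that decay regularly and at least like $m^{-\theta}$ with $\theta>1$, we find the largest possible uniform distance between the joint distribution function of the os and the product of its margins. The answer is exact up to constant factors, for every sample size $n$ and all ranks. For two os at positions $j\le k$, counted from the nearer end of the ordered sample, it is $\min\{1,\sqrt{j/k}\,\log(2n/j)\}$ under a geometric rate and $\min\{1,\sqrt{j/k}\,(n/j)^{1/(1+\theta)}\}$ under the rate $m^{-\theta}$. In particular, for $k\le n/2$, the maximum and the $k$-th largest value are asymptotically independent in every such series with geometric mixing if and only if $k/\log^2n\to\infty$. The main tool is a Berry--Esseen bound that holds conditionally on the extreme observations.
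\end{abstract}

\maketitle

\section{Introduction}

Consider iid random variables (rv) $U_1,\dots,U_n$ and their order statistics (os) $U_{1:n}\le\dots\le U_{n:n}$. A theorem of \citet{falkre88} gives, for $1\le j<k\le n$,
\begin{align}\label{eq:FR}
&\sup_{x,y}\abs{P(U_{j:n}\le x,U_{k:n}\le y)-P(U_{j:n}\le x)P(U_{k:n}\le y)}\\
&\hspace*{4cm}\le \mathrm{const}\left(\frac{j(n-k+1)}{n(k-j)}\right)^{1/2}.\nonumber
\end{align}
Hence two os of different types (extreme, intermediate or central) are asymptotically independent. \citet{falkwi17} proved such independence for os taken from the two components of an iid bivariate sample, whatever its copula. They also treated two intermediate os under the condition $j/\sqrt k\to0$. For the limit laws of bivariate os see also \citet{barakat01}.

These results need no model for the dependence between the components. We ask what can be said when there is no model for the dependence over time either, but only a mixing rate.

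Limit laws for os of stationary sequences with variable ranks go back to \citet{watts82} and \citet{cheng85}. \citet{drees03} approximates the tail quantile process of a $\beta$-mixing series, and \citet{lahirisun09} prove a Berry--Esseen theorem for central os. Both papers supplement the mixing rate by further conditions on the joint distributions. The result closest to our question is that of \citet{hsing95}, on the asymptotic independence of the maximum and an asymptotically normal sum under strong mixing. To our knowledge, no analogue of \eqref{eq:FR} is available for mixing series, nor a description of the ranks for which a given mixing rate forces asymptotic independence.

Let $\bm U_t=(U_t^{(1)},\dots,U_t^{(d)})$, $t\in\Z$, be strictly stationary with continuous margins. After transforming each component by its distribution function (df), we may take the margins to be uniform on $(0,1)$. Components may coincide, so several os of one series are included. The mixing coefficient $\beta(m)$ is the variational distance, with values in $[0,1]$, between the joint law of $(\bm U_t)_{t\le0}$ and $(\bm U_t)_{t\ge m}$ and the product of their laws. Fix a nonincreasing function $b:\N\to[0,1]$ such that, for some $K\ge1$ and $\theta>1$,
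\begin{equation}\label{eq:rate}
b(m')\le K(m/m')^{\theta}\,b(m),\qquad m\le m'.
\end{equation}
This covers $m^{-\theta}$, stretched exponential and geometric rates, and finite range dependence. By $\mathcal S_d(b)$ we denote the class of all series as above with $\beta(m)\le b(m)$ for $m\in\N$.

Even geometric mixing does not preserve the iid picture. Suppose that every value below $j/n$ starts a run of $\ell$ values below $k/n$. The number of runs fluctuates by $\sqrt j$. This moves the number of values below $k/n$ by $\ell\sqrt j$, to be compared with its usual fluctuation $\sqrt k$. A given time falls into a run with probability about $\ell j/n$, so the runs are compatible with the rate $b$ roughly as long as $\ell j/n\le b(\ell)$. This suggests the critical length
\[
M_n(j):=\min\set{m\in\N:\ b(m)\le mj/n}
\]
and a dependence of size $M_n(j)\sqrt{j/k}$.

We prove that, up to a constant, no series is more dependent than this. Call $\min(r,n+1-r)$ the \emph{depth} of the rank $r$. For ranks $r,s$ with depths $j\le k$ we obtain
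\begin{align*}
&\sup_{\mathcal S_2(b)}\ \sup_{x,y}\abs{P\bigl(U^{(1)}_{r:n}\le x,U^{(2)}_{s:n}\le y\bigr)-P\bigl(U^{(1)}_{r:n}\le x\bigr)P\bigl(U^{(2)}_{s:n}\le y\bigr)}\\
&\hspace*{4cm}\asymp\min\set{1,M_n(j)\sqrt{j/k}},
\end{align*}
with constants that depend only on $K$ and $\theta$. Theorem \ref{theo:main} contains this result for any number of os. It also shows that the right hand side tends to zero exactly when asymptotic independence holds for each fixed series in the class. No domain of attraction condition, restriction on clusters or nondegeneracy assumption is made.

As in \citet{falkwi17}, the proof goes through a conditional distribution. An exact formula for it is not available for time series. Its place is taken by Theorem \ref{theo:cond}, a normal approximation for sums given the times and the values of all extreme observations.

\section{Conditional Distribution of Sums Given the Extremes}

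Since \eqref{eq:rate} remains true when $\theta$ is decreased, we assume $\theta\le2$ in all proofs. The constants in $\lesssim$ and $O(\cdot)$ depend only on $K$, $\theta$, $d$ and the number $K_1$ in \eqref{eq:K1} below. From \eqref{eq:rate} we have
\[
b(m)\le Km^{-\theta},\qquad \sum_{t\ge m}b(t)\lesssim mb(m),\qquad\sum_{q\ge1}b(qm)\lesssim b(m).
\]

Put $\F_I:=\sigma(\bm U_t:t\in I)$. Let $I,J\subset\Z$ be at distance at least $m$, each a union of at most three intervals. Repeated use of the definition of $\beta(m)$ shows that the joint law of $(\bm U_t)_{t\in I}$ and $(\bm U_t)_{t\in J}$ is within $O(b(m))$ of the product law. We refer to this fact by the words \emph{by mixing}. We also need the following coupling, see \citet[Chapter 5]{rio17}.

\begin{theorem}[\citet{berbee79}]\label{theo:berbee}
Let $Y_1,\dots,Y_q$ be rv such that, for each $i$, the joint law of $(Y_1,\dots,Y_{i-1})$ and $Y_i$ is within variational distance $\beta$ of the product law. On an enlarged probability space there are independent $Y_1^*,\dots,Y_q^*$ such that $Y_i^*$ has the law of $Y_i$ and $P(Y_i^*\ne Y_i)\le\beta$.
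\end{theorem}

We work with lower extremes. Fix levels $\bm x\in[0,1]^d$ and say that an \emph{exceedance} occurs at time $t$ if $U_t^{(l)}<x_l$ for some $l$. With the minimum taken componentwise, put
\[
\G_I:=\sigma(\bm U_t\wedge\bm x:t\in I),\qquad \G:=\G_\Z .
\]
Let $p(m)$ be the probability of at least one exceedance in $\set{1,\dots,m}$. This function is subadditive. Fix $1\le j\le n$ and write
\begin{equation}\label{eq:par}
M:=M_n(j),\qquad \eta:=Mj/n,\qquad \Lambda:=\max\set{1,p(M)/\eta},
\end{equation}
so that $b(M)\le\eta$.

Finally, let $X_t=\varphi(\bm U_t)$ be centered with $\abs{X_t}\le1$, and put $S_L:=X_1+\dots+X_L$ and $\sigma^2:=\sum_{t\in\Z}\Cov(X_0,X_t)$. By mixing, $\Var S_L\lesssim L$ and $\sigma\lesssim1$. We require
\begin{equation}\label{eq:K1}
\sigma>0,\qquad \Var S_L\le K_1L\sigma^2,\quad L\in\N.
\end{equation}
Lemma \ref{lem:var} will show that this is automatic for indicators. The following theorem is our main tool. By $\Phi$ we denote the standard normal df.

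\begin{theorem}\label{theo:cond}
Let the series belong to $\mathcal S_d(b)$, and assume \eqref{eq:K1} and $\Lambda\le\eta^{-1/4}$. Then, for all $A\in\G$ and $z\in\R$,
\begin{align*}
&\abs{P\bigl(A,\,S_n\le z\sigma\sqrt n\bigr)-P(A)\Phi(z)}\\
&\hspace*{2cm}\lesssim\frac{\sqrt{M\eta}}{\sigma}\set{1+\bigl(\Lambda+\eta^{1/16}\log(2n)\bigr)^{1/2}P(A)^{1/2}}.
\end{align*}
\end{theorem}

Take, for instance, a geometric rate, $j=1$ and $x_1+\dots+x_d\le1/n$. Then $\Lambda=1$, and the bound is of order $\log n/(\sigma\sqrt n)$ for every event determined by the exceedances.

The difficulty is that conditioning on $\G$ can create long range dependence. Deleting the exceedances in a gap of length $m$ restores approximate independence at the price $p(m)$, which is too high for our purpose. The first lemma lowers the price to $p(m)^2$. The ratio estimate in its proof is similar to the one behind the local lemma of \citet{erdlov75}.

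\begin{lemma}\label{lem:cut}
Let $I$ be a finite interval. Let $\xi$ be $\F_I$-measurable, let $\xi'$ depend only on observations at distance more than $7m$ from $I$, and suppose $\abs\xi,\abs{\xi'}\le1$. Then
\[
E\abs{\Cov(\xi,\xi'\mid\G)}\lesssim p(m)^2+b(m).
\]
\end{lemma}

\begin{proof}
Write $p=p(m)$ and $b=b(m)$. Put $J_0:=I$. For $1\le i\le7$ let $J_i$ consist of the times whose distance from $I$ lies in $((i-1)m,im]$, and let $J_8$ be the rest of $\Z$. Let $O_i$ be the event that $J_i$ contains an exceedance. Then $P(O_i)\le2p$ for $1\le i\le7$. Define
\begin{align*}
\xi_0&:=\xi-E(\xi\mid\G_{J_0\cup J_1}),& e&:=E(\xi_0\mid\G),\\
\xi_0'&:=\xi'-E(\xi'\mid\G_{J_7\cup J_8}),& e'&:=E(\xi_0'\mid\G).
\end{align*}
These rv are bounded by $2$, and $\Cov(\xi,\xi'\mid\G)=E(\xi_0\xi_0'\mid\G)-ee'$.

If $Z$ is measurable with respect to $\G_{J_0\cup J_1}\vee\F_{J_3\cup\dots\cup J_8}$, then
\begin{equation}\label{eq:orth}
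\abs{E(\xi_0Z)}\lesssim b\norm Z_\infty .
\end{equation}
Indeed, the expectation vanishes if the observations on $J_0\cup J_1$ are made independent of those on $J_3\cup\dots\cup J_8$, so \eqref{eq:orth} follows by mixing. The same bound holds for $\xi_0'$ with the $\sigma$-field $\G_{J_7\cup J_8}\vee\F_{J_0\cup\dots\cup J_5}$.

Let $Z$ be a Borel function of $(\bm U_t\wedge\bm x)_{t\in\Z}$ with $\abs Z\le1$. Denote by $R_iZ$ the function obtained by setting its arguments with $t\in J_i$ equal to $\bm x$. We have
\[
Z=R_2Z+R_6(1-R_2)Z+(1-R_6)(1-R_2)Z.
\]
By \eqref{eq:orth} and its counterpart, the first two terms contribute $O(b)$ to $E(\xi_0\xi_0'Z)$. The last one vanishes outside $O_2\cap O_6$, an event of probability $O(p^2+b)$ by mixing. Hence $E\abs{E(\xi_0\xi_0'\mid\G)}\lesssim p^2+b$.

It remains to bound $E\abs{ee'}$. Put $V:=(O_1\cup O_2\cup O_3)^\complement$ and $\HH:=\G_{\Z\setminus(J_1\cup J_2\cup J_3)}$. The traces of $\G$ and $\HH$ on $V$ coincide. Therefore
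\[
e=\frac{E(\xi_01_V\mid\HH)}{P(V\mid\HH)}\qquad\text{a.s.\ on }V.
\]
Writing $1_V=(1-1_{O_1})(1-1_{O_3})(1-1_{O_2})$, we get
\begin{align*}
\abs{E(\xi_01_V\mid\HH)}&\le\abs{E\bigl(\xi_0(1-1_{O_1})(1-1_{O_3})\mid\HH\bigr)}+2P(O_2\mid\HH)\\
&\le4p+r
\end{align*}
with $r\ge0$ and $Er\lesssim b$. Here we used \eqref{eq:orth} for the first term and mixing for the second.

The event $H:=\set{P(V\mid\HH)<1/2}$ has probability at most $12p$, and so
\[
E(\abs e1_{V\cap H})=E\bigl(\abs{E(\xi_01_V\mid\HH)}1_H\bigr)\lesssim p^2+b.
\]
On $V\setminus H$ we have $\abs e\le8p+2r$. Altogether,
\[
\abs e\le2\cdot1_{O_1\cup O_2\cup O_3}+8p+r_1,\qquad r_1\ge0,\quad Er_1\lesssim p^2+b.
\]
The same argument bounds $\abs{e'}$, with the event $O_5\cup O_6\cup O_7$. By mixing across $J_4$, the two events occur together with probability $O(p^2+b)$. As $\abs e,\abs{e'}\le2$, we conclude that $E\abs{ee'}\lesssim p^2+b$.
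\end{proof}

From here to the end of the proof of Theorem \ref{theo:cond} we assume $\Lambda\le\eta^{-1/4}$, so in particular $\eta\le1$. For $L\ge7M$ take $m=hM$ with $h=\lfloor\min(L/(7M),\eta^{-1/8})\rfloor$. Then $p(m)^2\le h^2\eta^{3/2}\le\eta h^{-2}$ and $b(m)\le K\eta h^{-\theta}$. Thus, if the distance in Lemma \ref{lem:cut} exceeds $L$, then
\begin{equation}\label{eq:btilde}
\abs{\Cov(\xi,\xi')}+E\abs{\Cov(\xi,\xi'\mid\G)}\lesssim\tilde b(L):=\eta\set{(M/L)^\theta+\eta^{1/8}}.
\end{equation}
Note that $b(L)\lesssim\tilde b(L)$. The function $\tilde b$ does not tend to zero, and we make up for this by truncation. The next lemma is a version of the Fuk--Nagaev inequality in \citet[Chapter 6]{rio17}.

\begin{lemma}\label{lem:tail}
If $u\ge M$ and $L\le u^2\eta^{1/16}$, then
\[
E\bigl(S_L^2;\abs{S_L}>300u\bigr)\lesssim LM\eta\set{(M/u)^{\theta-1}+\eta}.
\]
\end{lemma}

\begin{proof}
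Put $q=33$. For $t\ge q$ cut $\set{1,\dots,L}$ into blocks of length $m=\lfloor t/q\rfloor$, the last one possibly shorter. Apply Theorem \ref{theo:berbee} to the odd block sums and, separately, to the even ones. In each case the total changes by at most $2Lb(m)$ in $L^1$. The new summands are independent, centered and bounded by $m$, with total variance $v\lesssim L$. By Bennett's inequality their sum exceeds $t$ in absolute value with probability at most $2(\mathrm ev/(mt))^{t/m}$. As $q\le t/m\le2q$, we obtain
\[
P(\abs{S_L}>4t)\lesssim(L/t^2)^q+Lb(\lfloor t/q\rfloor)/t.
\]
Integration over $t\ge q\lceil u\rceil$ bounds the truncated second moment by a multiple of $L(L/u^2)^{32}+L\lceil u\rceil b(\lceil u\rceil)$. Now use $(L/u^2)^{32}\le\eta^2$ and \eqref{eq:rate}.
\end{proof}

The following identities will be used three times. For two jointly stationary sequences let $B_i$, $B_i'$ be their sums over $(iL,(i+1)L]$, and put
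\[
c_i(L):=\frac{\Cov(B_0,B_i')+\Cov(B_0',B_i)}{2L},\qquad a(L):=c_0(L)+2c_1(L).
\]
Splitting blocks of length $2L$ into halves gives
\begin{equation}\label{eq:doubling}
c_0(2L)=\frac{c_0(L)+a(L)}2,\qquad a(2L)=a(L)+2c_2(L)+c_3(L).
\end{equation}
The increment of $a$ involves only blocks at distance more than $L$. If the cross covariances are absolutely summable, then $a(L)$ tends to their sum.

\begin{lemma}\label{lem:linear}
Put $\Lambda':=\Lambda+\eta^{1/16}\log(2n)$. Then $\norm{E(S_L\mid\G)}_2^2\lesssim LM\eta\Lambda'$ for $L\le n$.
\end{lemma}

\begin{proof}
The sequence $\zeta_t:=E(X_t\mid\G)$ is stationary and bounded by $1$. Let $Z$ be $\G$-measurable with $\abs Z\le1$. Deleting the exceedances in $[-M,M]$ changes $Z$ with probability at most $3p(M)$. By mixing, $\abs{E(X_0Z)}\lesssim p(M)+b(M)$. Hence
\begin{equation}\label{eq:base}
E\zeta_0^2\le E\abs{\zeta_0}\lesssim\Lambda\eta .
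\end{equation}
We apply \eqref{eq:doubling} with both sequences equal to $(\zeta_t)$. By \eqref{eq:base}, $c_0(7M)$ and $a(7M)$ are $O(M\eta\Lambda)$.

Let $L\ge7M$ and $u^2:=LM\eta^{-1/16}$. Split each sum of $L$ consecutive $X_t$ into a small and a large part, according to whether its absolute value exceeds $300u$. For the small parts use \eqref{eq:btilde} and the identity
\[
\Cov\bigl(E(\xi\mid\G),E(\xi'\mid\G)\bigr)=\Cov(\xi,\xi')-E\Cov(\xi,\xi'\mid\G).
\]
Each covariance that involves a large part is at most $2E(S_L^2;\abs{S_L}>300u)$ in absolute value. For $i=2,3$, Lemma \ref{lem:tail} thus yields
\begin{align*}
L\abs{c_i(L)}&\lesssim\min(L,u)^2\,\tilde b(L)+LM\eta\set{(M/u)^{\theta-1}+\eta}\\
&\lesssim LM\eta\set{(M/L)^{(\theta-1)/2}+\eta^{1/16}}.
\end{align*}
Summing in \eqref{eq:doubling}, we find that $a(L)$, and therefore $c_0(L)$, is $O(M\eta\Lambda')$ for $L=2^i\cdot7M\le n$. An arbitrary interval splits into pieces of distinct lengths of this form and a remainder shorter than $7M$. The assertion follows from Minkowski's inequality and \eqref{eq:base}.
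\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cond}]
We use Stein's method together with a concentration inequality, as \citet{chenshao04} do for locally dependent sums. Put
\[
D:=M\sqrt j=\sqrt{nM\eta},\qquad\delta:=\frac D{\sigma\sqrt n},\qquad L:=\bigl\lceil\max(7D,D^2\eta^{1/16})\bigr\rceil .
\]
We may assume that $\delta$ is smaller than a suitable constant. Then $7M\le L\le8D^2\le n$. Divide $\set{1,\dots,n}$ into $N$ consecutive blocks with lengths in $[L,2L]$. The choice of $L$ gives
\begin{equation}\label{eq:Nb}
N\tilde b(L)\le\frac{D^2}{L^2}+\frac{D^2\eta^{1/8}}{ML}\le2.
\end{equation}

Let $\xi_1,\dots,\xi_N$ be the block sums of $X_t/(\sigma\sqrt n)$, and let $\xi_0=\xi_{N+1}=0$. Define
\[
W:=\sum_i\xi_i,\qquad Y_i:=\xi_{i-1}+\xi_i+\xi_{i+1},\qquad\rho_i:=\abs{\xi_{i-1}}+\abs{\xi_i}+\abs{\xi_{i+1}}
\]
and $\tau:=1800\delta$. By \eqref{eq:K1}, $EW^2$ and $\sum_iE\rho_i^2$ are $O(1)$. Moreover,
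\begin{equation}\label{eq:big}
\sum_iE(\rho_i^2;\rho_i>\tau)\lesssim\sum_iE(\xi_i^2;\abs{\xi_i}>600\delta)\lesssim\delta^2 .
\end{equation}
Indeed, if $D^2\eta^{1/16}\le7D$, then $\abs{\xi_i}\le16\delta$. Otherwise Lemma \ref{lem:tail} applies to each block with $u=2D$.

Truncating $\xi_i$ at $600\delta$ and using \eqref{eq:btilde}, \eqref{eq:Nb} and \eqref{eq:big}, we obtain for every bounded Borel function $f$
\begin{equation}\label{eq:far}
\sum_i\Bigl\{\abs{E\bigl(\xi_if(W-Y_i)\bigr)}+E\abs{\Cov\bigl(\xi_i,f(W-Y_i)\mid\G\bigr)}\Bigr\}\lesssim\delta\norm f_\infty .
\end{equation}

Next let $\chi_i$ stand for either $\xi_iY_i$ or $\rho_i^2$. By mixing, the variance of $\sum_i\chi_i1(\rho_i\le\tau)$ is at most a multiple of $\tau^2\sum_iE\rho_i^2+\tau^4Nb(L)\lesssim\delta^2$. Together with \eqref{eq:big} this gives
\begin{equation}\label{eq:fluct}
E\Bigl\vert\sum_i(\chi_i-E\chi_i)\Bigr\vert\lesssim\delta .
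\end{equation}
The number $n\sigma^2\sum_iE(\xi_iY_i)$ is a sum of covariances $\Cov(X_s,X_t)$ that includes all pairs $s,t\in\set{1,\dots,n}$ with $\abs{s-t}\le M$. It therefore differs from $n\sigma^2$ by $O(M^2+n\sum_{m>M}b(m))=O(D^2)$. Hence $E\abs{\sum_i\xi_iY_i-1}\lesssim\delta$.

Let $f$ be absolutely continuous, with a version of $f'$ satisfying $\abs{f'}\le1$. Put $\omega_f(w):=\sup_{\abs t\le\tau}\abs{f'(w-t)-f'(w)}$. We have
\begin{align*}
Wf(W)&=\sum_i\xi_if(W-Y_i)+f'(W)\sum_i\xi_iY_i\\
&\qquad+\sum_i\xi_i\int_0^{Y_i}\bigl(f'(W-t)-f'(W)\bigr)\,dt.
\end{align*}
The last sum is bounded by $\omega_f(W)\sum_i\rho_i^2+2\sum_i\rho_i^21(\rho_i>\tau)$. Since $\omega_f\le2$, \eqref{eq:big} and \eqref{eq:fluct} imply
\begin{equation}\label{eq:stein}
E\Bigl\vert Wf(W)-f'(W)-\sum_i\xi_if(W-Y_i)\Bigr\vert\le C_1\bigl(\delta+E\omega_f(W)\bigr),
\end{equation}
where $C_1=O(1)$ does not depend on $f$.

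First choose $f(z)=0$ and $f'(w)=\exp(-\abs{w-z}/(C_2\tau))$, with $C_2$ so large that $C_1(\exp(1/C_2)-1)\le1/2$. Then $C_1\omega_f\le f'/2$ and $\norm f_\infty\lesssim\delta$. From \eqref{eq:far} and \eqref{eq:stein} we get $Ef'(W)\lesssim\delta$, and thus
\[
P(\abs{W-z}\le\tau)\lesssim\delta .
\]

Now let $f$ be the bounded solution of $f'(w)-wf(w)=1(w\le z)-\Phi(z)$. It satisfies $\abs f\le1$ and $\abs{f'}\le1$, see \citet[Lemma 2.3]{cgs11}. The equation shows that $\omega_f(w)\le(1+\abs w)\tau+1(\abs{w-z}\le\tau)$, so $E\omega_f(W)\lesssim\delta$. With $\bar\xi_i:=E(\xi_i\mid\G)$, \eqref{eq:far} and \eqref{eq:stein} yield
\[
\abs{P(A,W\le z)-P(A)\Phi(z)}\lesssim\delta+\Bigl\vert\sum_iE\bigl(1_A\bar\xi_if(W-Y_i)\bigr)\Bigr\vert .
\]
Replace $f(W-Y_i)$ by $f(W)$, at an error of at most $\rho_i$. The last term is then at most
\begin{align*}
&P(A)^{1/2}\norm{E(W\mid\G)}_2+\Bigl(\sum_iE\bar\xi_i^{\,2}\Bigr)^{1/2}\Bigl(E\Bigl(1_A\sum_i\rho_i^2\Bigr)\Bigr)^{1/2}\\
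&\hspace*{3cm}\lesssim\delta\sqrt{\Lambda'}\,\bigl(P(A)+\delta\bigr)^{1/2}
\end{align*}
by Lemma \ref{lem:linear} and \eqref{eq:fluct}. This proves the theorem if $P(A)\ge\delta$. For $P(A)<\delta$ it is trivial.
\end{proof}

We close this section by verifying \eqref{eq:K1} for indicators. This is the reason why no variance assumption appears in the main result.

\begin{lemma}\label{lem:var}
Let the series belong to $\mathcal S_d(b)$, and let $X_t=1(U_t^{(l)}<y)-y$ with $0<y<1$. Then $\sigma^2\ge c\,y(1-y)$ and \eqref{eq:K1} holds, with $c>0$ and $K_1$ depending only on $K$ and $\theta$.
\end{lemma}

\begin{proof}
By symmetry let $y\le1/2$. Use \eqref{eq:doubling} with both sequences equal to $(X_t)$, and put $s:=\sup_{i\ge0}c_0(2^i)$. Then $y/2\le s\lesssim1$, and $\Var S_L\lesssim Ls$ by binary expansion of $L$. It suffices to show that $\sigma^2\gtrsim s$.

We begin with small $y$. Let $N,N'$ count the values below $y$ in two blocks of length $L=2^i$ at distance more than $L$. Since they are nonnegative, $\Cov(N,N')\ge-L^2y^2\ge-2L^2ys$. For a second bound put $\kappa:=(\theta-1)/3$, $t:=L^{1+\kappa}y$ and $h:=Ly+t\le2t$. Then $E(N-h)^+\le Ls/(4t)$, and
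\[
E(NN')\ge E\bigl((N\wedge h)(N'\wedge h)\bigr)\ge L^2y^2-2Ly\frac{Ls}{4t}-h^2b(L).
\]
Hence $\Cov(N,N')\ge-CL^{1-\kappa}s$ with a constant $C$. By \eqref{eq:doubling}, for every $i$,
\[
a(2^i)\le\sigma^2+3s\sum_{q\ge0}\min\bigl(2^{q+1}y,\,C2^{-q\kappa}\bigr).
\]
The sum tends to zero with $y$. Also $c_0(1)\le a(1)+2y^2\le a(1)+4ys$, so the first identity in \eqref{eq:doubling} gives $s\le\sup_ia(2^i)+4ys$. Consequently $s\le\sigma^2+s/2$ for all $y$ below some $y_0=y_0(K,\theta)>0$.

Now consider all stationary laws on $\set{0,1}^\Z$ with $\beta(m)\le Km^{-\theta}$ and mean $y\in[y_0,1/2]$. They form a weakly compact set, because $\beta(m)$ is a supremum of weakly continuous functions. On this set $\sigma^2$ is continuous, by dominated convergence. It remains to exclude $\sigma=0$.

We use Gordin's martingale decomposition in $L^1$, cf.\ \citet{essjan85}. By mixing, $g_t:=\sum_{m\ge1}E(X_{t+m}\mid X_s,\,s\le t)$ converges in $L^1$. The rv $d_t:=X_t+g_t-g_{t-1}$ are stationary martingale differences. If $\sigma=0$, then $E\abs{d_1+\dots+d_n}=o(\sqrt n)$. The inequality
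\[
\lambda P\bigl(d_1^2+\dots+d_n^2>\lambda^2\bigr)\le3E\abs{d_1+\dots+d_n}
\]
of \citet{burkholder73} shows that $n^{-1}\sum_{t\le n}d_t^2\to0$ in probability. By stationarity $E\min(d_0^2,1)=0$, that is, $X_t=g_{t-1}-g_t$. As $X_t+y$ is an integer,
\[
E\exp\bigl(2\pi\mathrm i(g_n-g_0)\bigr)=\exp(2\pi\mathrm iny).
\]
The left hand side converges, since the shift is mixing. The right hand side does not, which is a contradiction.
\end{proof}

\section{Asymptotic Independence of OS in Time Series}

Let $d\ge2$, and choose one rank $r_l\in\set{1,\dots,n}$ for each component. Let $k_1\le\dots\le k_d$ be the depths of these ranks, arranged in increasing order. We compare
\[
\Delta_n:=\sup_{\bm x}\Bigl\vert P\bigl(U^{(l)}_{r_l:n}\le x_l,\ 1\le l\le d\bigr)-\prod_{l=1}^dP\bigl(U^{(l)}_{r_l:n}\le x_l\bigr)\Bigr\vert
\]
with
\[
\eps=\eps(n):=\max_{1\le i<d}\eps_i,\qquad\eps_i:=M_n(k_i)\sqrt{k_i/k_{i+1}}.
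\]
This is our main result.

\begin{theorem}\label{theo:main}
Let $b:\N\to[0,1]$ be nonincreasing and satisfy \eqref{eq:rate}. There are an absolute constant $c>0$ and a constant $C=C(K,\theta,d)$ with the following properties.
\begin{itemize}[leftmargin=.8cm]
\item[(i)] For all $n$, all ranks and every series in $\mathcal S_d(b)$,
\[
\Delta_n\le C\min(1,\eps).
\]
\item[(ii)] For all $n$ and all ranks there is a series in $\mathcal S_d(b)$ with
\[
\Delta_n\ge c\min(1,\eps).
\]
\item[(iii)] Let the ranks depend on $n$. Then $\Delta_n\to_{n\to\infty}0$ for every fixed series in $\mathcal S_d(b)$ if and only if $\eps(n)\to_{n\to\infty}0$.
\end{itemize}
If all ranks lie in the lower half of the sample, or all in the upper half, then the series in (ii) and the counterexample in (iii) can be chosen with identical components.
\end{theorem}

For two os of depths $j\le k$ the criterion in (iii) reads as follows.
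\[
\begin{array}{l|l|l}
b(m)&\text{order of }M_n(j)&\text{criterion}\\[2pt]\hline
\rule{0pt}{12pt}0\text{ for large }m&1&k/j\to\infty\\[3pt]
q^m,\ 0<q<1&\log(2n/j)&k/\bigl(j\log^2(2n/j)\bigr)\to\infty\\[3pt]
m^{-\theta},\ \theta>1&(n/j)^{1/(1+\theta)}&k/\bigl(j(n/j)^{2/(1+\theta)}\bigr)\to\infty
\end{array}
\]
Under \eqref{eq:rate}, a central os is always asymptotically independent of an extreme or an intermediate one. An intermediate os, in contrast, must be deep enough to be separated from the extremes. The restriction $\theta>1$ is natural. The proof of (ii) uses only that $b$ is nonincreasing, and for $b(m)=1/m$ we have $\eps\ge1$ for all ranks.

Outside a logarithmic range of $j$, the shallower os can be replaced by the times and values of all exceedances. This covers any statistic computed from them.

\begin{theorem}\label{theo:field}
Let the series belong to $\mathcal S_d(b)$, with $b$ as in Theorem \ref{theo:main}. Suppose that $1\le j\le n/\log^{32}(2n)$ and that the levels defining $\G$ satisfy $x_1+\dots+x_d\le j/n$. Then, for every component $l$ and every rank $r$ of depth $k$,
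\[
\sup_yE\abs{P\bigl(U^{(l)}_{r:n}\le y\mid\G\bigr)-P\bigl(U^{(l)}_{r:n}\le y\bigr)}\lesssim M_n(j)\sqrt{j/k}.
\]
\end{theorem}

\begin{proof}
Use the notation \eqref{eq:par}. We may assume that $M\sqrt{j/k}$ is small, so that $n$ is large and
\begin{equation}\label{eq:etalog}
\eta\le\sqrt{j/n}\le\log^{-16}(2n).
\end{equation}
We treat $r=k$. For an upper rank the same argument applies to the os of $1-U_t^{(l)}$, with $\G$ unchanged.

The number of $t\le n$ with $U_t^{(l)}<y$ has variance $O(nMy+nM\eta)$. By Chebyshev's inequality,
\begin{equation}\label{eq:window}
P\Bigl(U^{(l)}_{k:n}\notin\Bigl[\frac k{2n},\frac{3k}{2n}\Bigr]\Bigr)\lesssim\frac{Mk+M^2j}{k^2}\lesssim\frac{M^2j}k .
\end{equation}
This estimate does not use the restriction on $j$. It shows that only $y$ in the displayed window need be considered.

For such $y$, Lemma \ref{lem:var} gives $\sigma^2\gtrsim k/n$ for $X_t=1(U_t^{(l)}<y)-y$. We have $\{U^{(l)}_{k:n}\ge y\}=\set{S_n\le k-1-ny}$, and the os has a continuous df. Moreover $p(M)\le Mj/n$, so $\Lambda=1$. Apply Theorem \ref{theo:cond} to an arbitrary $A\in\G$ and to the sure event.
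\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(i)]
Permute the components, and replace $U^{(l)}$ by $1-U^{(l)}$ where necessary, so that $r_l=k_l$. By inclusion and exclusion it suffices to show, for all $\bm x\in[0,1]^d$, that
\begin{equation}\label{eq:goal}
P\Bigl(\bigcap_{l=1}^dA_l\Bigr)=\prod_{l=1}^dP(A_l)+O(\eps),\qquad A_l:=\bigl\{U^{(l)}_{k_l:n}\ge x_l\bigr\}.
\end{equation}
We may assume that $\eps$ is small. Then $n$ is large, because $\eps\ge n^{-1/2}$. By \eqref{eq:window} with $j=k_{l-1}$, we may move each $x_l$ with $l\ge2$ into its window $[k_l/(2n),3k_l/(2n)]$. It is convenient to put $k_0:=1$ and $\eps_0:=M_n(1)/\sqrt{k_1}$.

\emph{Step 1: conditioning on shallow os.} Let $0\le i<d$ satisfy $\eps_i\le\eps$ and $k_i\le n/\log^{32}(2n)$. Put $A:=A_1\cap\dots\cap A_i$. We claim that every sequence $(X_t)$ as in Theorem \ref{theo:cond} satisfies
\begin{equation}\label{eq:shallow}
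\sup_z\abs{P\bigl(A,\,S_n\le z\sigma\sqrt n\bigr)-P(A)\Phi(z)}\lesssim\frac{M_n(k_i)\sqrt{k_i/n}}\sigma .
\end{equation}
Take $j=k_i$ and the levels $(x_1,\dots,x_i,0,\dots,0)$ in \eqref{eq:par}. Then $A\in\G$, and \eqref{eq:etalog} holds. We first show that
\begin{equation}\label{eq:PA}
P(A)\lesssim\Lambda^{-2}+\eta .
\end{equation}

For this we may assume $\Lambda\ge12d$. Some component $l\le i$ then has an exceedance in a given block of length $M$ with probability $p'\ge\Lambda\eta/d$. Consider $m=\lfloor n/(3M)\rfloor\ge n/(6M)$ consecutive blocks. The number of those containing such an exceedance has mean $mp'\ge\Lambda j/(6d)\ge2j$. Its variance is $O(mp'+mb(M))=O(mp')$. Hence it is smaller than $j$ with probability $O(1/\Lambda)$. On $A_l$ this happens both for the first $m$ and for the last $m$ blocks of the sample, and \eqref{eq:PA} follows by mixing.

If $\Lambda\le\eta^{-1/4}$, then $\Lambda P(A)\lesssim1$, and Theorem \ref{theo:cond} gives \eqref{eq:shallow}. Otherwise $P(A)\lesssim\sqrt\eta$, and \eqref{eq:shallow} is trivial. Taking all levels equal to zero shows that \eqref{eq:shallow} also holds for the sure event.

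For $i\ge1$ apply these two bounds to $X_t=1(U_t^{(i+1)}<x_{i+1})-x_{i+1}$. By Lemma \ref{lem:var},
\begin{equation}\label{eq:peel}
P(A\cap A_{i+1})=P(A)P(A_{i+1})+O(\eps_i).
\end{equation}
If $k_{d-1}\le n/\log^{32}(2n)$, repeated use of \eqref{eq:peel} proves \eqref{eq:goal}.

\emph{Step 2: finding a wide gap.} Suppose now that $k_{d-1}>n/\log^{32}(2n)$, so that $\eps\ge\log^{-16}(2n)$. There is an $i\in\set{0,\dots,d-2}$ with
\begin{equation}\label{eq:gap}
\eps_i\le\log^{-64(d+1)}(2n).
\end{equation}
Indeed, $M_n(j)\lesssim(n/j)^{1/(1+\theta)}$ gives $\eps_i\lesssim(k_i/n)^\gamma(k_{i+1}/n)^{-1/2}$ with $\gamma=1/2-1/(1+\theta)>0$. If \eqref{eq:gap} failed for all these $i$, downward induction would bound $k_0/n=1/n$ from below by a fixed negative power of $\log(2n)$. This is impossible for large $n$.

Fix such an $i$. Since $k_i/n\le\eps_i^2$, Step 1 applies to it. If $i=0$, we also move $x_1$ into its window, by \eqref{eq:window} with $j=1$. For $l>i$ let $X_t^{(l)}:=1(U_t^{(l)}<x_l)-x_l$. Its long run variance $\sigma_l^2$ satisfies $\sigma_l^2\gtrsim k_l/n$ by Lemma \ref{lem:var}. Put
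\[
W_l:=\frac1{\sigma_l\sqrt n}\sum_{t=1}^nX_t^{(l)},\qquad\Sigma_{ll'}:=\frac1{\sigma_l\sigma_{l'}}\sum_{t\in\Z}\Cov\bigl(X_0^{(l)},X_t^{(l')}\bigr).
\]

\emph{Step 3: correlations of the deep os.} For $i<l<l'$ apply \eqref{eq:doubling} to $(X_t^{(l)})$ and $(X_t^{(l')})$, starting at $M=M_n(k_l)$. Each cross covariance is at most $x_l$ in absolute value, so $\abs{a(M)}\le3Mx_l\lesssim M\sqrt{k_l/n}\,\sigma_l$. Let $B$ and $B'$ be block sums of the two sequences, of length $L$ and at distance more than $L$. By Lemma \ref{lem:var} and mixing,
\[
\abs{\Cov(B,B')}\le\norm B_2\norm{E(B'\mid B)}_2\lesssim\sigma_l\sqrt L\cdot L\sqrt{b(L)}.
\]
The increments of $a$ over $L=M,2M,4M,\dots$ thus add up to $O(\sigma_l\sqrt{Mb(M)})$. As $b(M)\le Mk_l/n$, we obtain
\[
\abs{\Sigma_{ll'}}\lesssim M\sqrt{k_l/k_{l'}}\le\eps .
\]
In particular the eigenvalues of $\Sigma$ lie in $[1/2,2]$. The law of a centered normal vector $\bm N$ with covariance matrix $\Sigma$ is within variational distance $O(\eps)$ of the standard normal law.

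\emph{Step 4: joint approximation.} Let $\bm W=(W_l)_{l>i}$ and $\kappa:=\min_l\sigma_l/d$. For a unit vector $\bm u$, the sequence $X_t=\kappa\sum_{l>i}u_lX_t^{(l)}/\sigma_l$ is bounded by $1$. Its long run variance is $\kappa^2\bm u^\top\Sigma\bm u\gtrsim k_{i+1}/n$, and it satisfies \eqref{eq:K1} with $K_1=O(1)$. By \eqref{eq:shallow},
\[
\abs{P(A,\bm u^\top\bm W\le z)-P(A)P(\bm u^\top\bm N\le z)}\lesssim\min(\eps_i,z^{-2}),
\]
where the second bound comes from Chebyshev's inequality. Integration by parts gives, for every vector $\bm v$,
\[
\abs{E\bigl(1_A\exp(\mathrm i\bm v^\top\bm W)\bigr)-P(A)E\exp(\mathrm i\bm v^\top\bm N)}\lesssim\abs{\bm v}\sqrt{\eps_i}.
\]

Let $Q$ be a product of half lines and $0<h<1$. Intersect $Q$ with $[-1/h,1/h]^{d-i}$, enlarge or shrink this box by $h$, and convolve its indicator with a smooth probability density scaled to radius $h$. The resulting functions $F$ bound the indicator of the box from above and below. Their Fourier transforms satisfy $\int\abs{\bm v}\,\vert\hat F(\bm v)\vert\,d\bm v\lesssim h^{-2d-1}$. By Fourier inversion,
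\[
\abs{P(A,\bm W\in Q)-P(A)P(\bm N\in Q)}\lesssim h+h^{-2d-1}\sqrt{\eps_i}.
\]
With $h=\eps_i^{1/(4d+4)}$ this is $O(\eps)$, by \eqref{eq:gap}.

For $l>i$ we have $A_l=\set{W_l\le z_l}$ with suitable $z_l$, and $P(A_l)=\Phi(z_l)+O(\eps)$ by \eqref{eq:shallow} for the sure event. Together with Step 3 this gives
\[
P\Bigl(\bigcap_{l=1}^dA_l\Bigr)=P(A)\prod_{l>i}P(A_l)+O(\eps).
\]
Finally $P(A)=\prod_{l\le i}P(A_l)+O(\eps)$ by \eqref{eq:peel}, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(ii)]
All constants in this proof are absolute. Let $j\le k$ be consecutive depths at which the maximum defining $\eps$ is attained, and let $M=M_n(j)$. It suffices to construct a univariate series $(V_t)$, with a continuous margin and $\beta\le b$, for which the bound holds for $V_{j:n}$ and $V_{k:n}$. We then take each component equal to $V_t$ or $-V_t$, according to the half in which its rank lies.

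For iid uniform rv the correlation of the two os is
\[
\left(\frac{j(n+1-k)}{k(n+1-j)}\right)^{1/2}\ge\left(\frac j{2k}\right)^{1/2}.
\]
Their densities are log-concave, so their standardized fourth moments are bounded. By Hoeffding's covariance identity the correlation is at most a multiple of $\iint\min(\Delta_n,u^{-4},v^{-4})\,du\,dv\lesssim\sqrt{\Delta_n}$. Thus
\begin{equation}\label{eq:iid}
\Delta_n\gtrsim j/k
\end{equation}
for iid rv, which settles the case $k<100j$.

Now let $k\ge100j$, and put
\[
x:=\frac j{n+1},\qquad\ell:=\min\set{\lceil M/4\rceil,\bigl\lfloor\sqrt{k/(100j)}\bigr\rfloor}.
\]
Then $\ell\sqrt{j/k}\gtrsim\min(1,\eps)$. Let $Z_t$, $t\in\Z$, be iid uniform on $(0,1)$. Call $t$ a \emph{trigger} if $Z_t\le x$, and \emph{covered} if one of $t-\ell+1,\dots,t$ is a trigger. Define
\[
V_t:=\begin{cases}\min\bigl(Z_t,\,x(1+Z_t)\bigr),&t\text{ covered},\\ Z_t,&\text{otherwise}.\end{cases}
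\]
This series is stationary with a continuous margin. We have $V_t\le x$ exactly at the triggers, and $V_t\le2x$ at all covered times.

For $m\ge\ell$ we have $\beta(m)=0$. For $m<\ell$, the sequence $(V_t)_{t\ge m}$ agrees with a function of $(Z_t)_{t\ge1}$ unless one of $2-\ell,\dots,0$ is a trigger. Hence $\beta(m)\le2(\ell-1)x$. The minimality of $M$ gives
\begin{equation}\label{eq:room}
4(\ell-1)x\le(M-1)j/n<b(M-1)\le b(m),\qquad1\le m<\ell .
\end{equation}
So $\beta\le b$.

Let $T$ and $R$ count the triggers and the covered times in $\set{1,\dots,n}$. Then
\[
\mu:=ER\le\ell j\le k/100,\qquad\Var R\le2\ell\mu\le k/50.
\]
Put $w:=(k-\mu)/(n-\mu)\le0.51$ and $y:=x+(1-x)w>2x$. Given the set of triggers, the probability of $\set{V_{k:n}\le y}$ is $g(R)$, where $g(i):=P(i+B_{n-i}\ge k)$ and $B_m$ is binomial with parameters $m$ and $w$. We have
\[
g(i+1)-g(i)=(1-w)P(B_{n-i-1}=k-i-1)\ge0.
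\]
If $\abs{i-\mu}\le\sqrt k$, then $k-i-1$ is within $\sqrt k+1$ of the mean of $B_{n-i-1}$, whose variance is of order $k$. By Stirling's formula the increment is then $\gtrsim k^{-1/2}$.

Let $G(t):=E(g(R)\mid T=t)$. We pass from $T=t$ to $T=t+1$ by turning a uniformly chosen non-trigger in $\set{1,\dots,n}$ into a trigger. This raises $R$ by at most $\ell\le\sqrt k/10$. Each uncovered time in $[\ell,n]$ becomes covered with probability at least $\ell/n$. On $H:=\{\abs{R-\mu}\le\sqrt k/2\}$ the expected increase of $R$ is therefore at least $\ell/2$. It follows that
\[
G(t+1)-G(t)\gtrsim\ell k^{-1/2}P(H\mid T=t).
\]

The covariance of the indicators of $\set{V_{j:n}\le x}=\set{T\ge j}$ and $\set{V_{k:n}\le y}$ equals
\[
\sum_{t=0}^{n-1}\bigl(G(t+1)-G(t)\bigr)\,P\bigl(T\ge\max(j,t+1)\bigr)\,P\bigl(T<\min(j,t+1)\bigr).
\]
Here $T$ is binomial with mean $nx\in(j-1,j)$, and $n\ge199j$. For $t\ge0$ with $\abs{t-nx}\le2\sqrt j$ both probabilities are bounded away from zero. This follows from the normal approximation for large $j$, and directly from the binomial probabilities for bounded $j$. Since $P(T=t)\lesssim j^{-1/2}$, the covariance is at least a multiple of
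\[
\ell\sqrt{j/k}\;P\bigl(H,\ \abs{T-nx}\le2\sqrt j\bigr).
\]
By Chebyshev's inequality the last probability is at least $1-2/25-1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(iii)]
Sufficiency follows from (i). Suppose that $\eps(n)$ stays away from zero along a subsequence. We may assume that along it the maximum is attained by the same two components, with depths $j\le k$, and that each of their ranks stays in one half of the sample. Again a univariate series suffices. If $j/k$ does not tend to zero, an iid series will do, by \eqref{eq:iid}.

Let $j/k\to0$. Then $M\to\infty$ and $(M-1)^2j/n<(M-1)b(M-1)\to0$, which implies $k/n\to0$. In the preceding construction we therefore have $\ell\to\infty$, $y\to0$ and $\ell x\to0$. Choose sample sizes $n_1<n_2<\dots$ from the subsequence so sparse that the corresponding parameters satisfy $\ell_i\ge2$ and
\[
y_{i+1}<x_i,\qquad(\ell_{i+1}-1)x_{i+1}\le\tfrac12(\ell_i-1)x_i,\qquad n_i\sum_{q>i}\ell_qx_q\to_{i\to\infty}0.
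\]
Build the corresponding series $(V_{t,i})_{t\in\Z}$ from one sequence $(Z_t)$, and put $V_t:=\min_iV_{t,i}$. With probability one, a given time is covered for only finitely many $i$. So the minimum is attained, and $(V_t)$ is stationary with a continuous margin. The coupling used above and \eqref{eq:room} give
\[
\beta(m)\le2\sum_{i:\,\ell_i>m}(\ell_i-1)x_i\le b(m).
\]

Consider the sample size $n_i$ and a level $u\in\set{x_i,y_i}$. For $q<i$ we have $u<x_q$, so $V_{t,q}\le u$ implies $Z_t\le u$ and hence $V_{t,i}\le u$. With probability tending to one, no time in $\set{1,\dots,n_i}$ is covered for any $q>i$. On this event $V_t\le u$ holds exactly when $V_{t,i}\le u$, for $1\le t\le n_i$. The lower bound in (ii) was obtained at the levels $x_i$ and $y_i$. It thus yields $\liminf_{i\to\infty}\Delta_{n_i}>0$ for the fixed series $(V_t)$.
\end{proof}

\end{document}
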